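# Linear and Geometric Mixtures – A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013 Mattern bounded the code length of linear and geometric mixtures whose weights are learned by Online Gradient Descent with a fixed step size. We give a short, self-contained proof of these bounds under the original hypotheses and for the original step sizes. The estimate for linear mixtures, which previously required a calculus argument, is the quotient of two elementary inequalities. All four bounds then follow by substitution into one inequality, two of them with smaller constants.

## 1 Introduction

**Background.** A statistical compressor that assigns probability $z$ to the next letter spends about $\log(1/z)$ bits on it. When several models are available, it obtains $z$ by mixing their predictions, for instance by a weighted average or a normalized weighted product. The second rule underlies PAQ7 [3]. In both cases the weights can be learned during compression by Online Gradient Descent (OGD). The question is how many bits this costs compared to cutting the input into blocks and using the best model on each block.

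**Previous Work.** Mattern answered this question with four explicit bounds [4, Theorem 4.6], which we call the main theorem. He derived them from a general theorem on *nice* mixtures [4, Theorem 3.7]. His analysis of OGD combines Zinkevich's projection argument [10] with techniques of Cesa-Bianchi [1] and of Helmbold, Kivinen and Warmuth [2]. This part is now textbook material on *self-bounded* losses [6].

The work specific to mixtures is to bound the squared gradient by a multiple of the code length. Such a bound is automatic for non-negative functions with a Lipschitz gradient on the whole space [8], but the code length of a linear mixture is not of this kind.

Among later works, Veness et al. [9] treat binary geometric mixtures and refer to [4] for the blockwise bound. Orseau, Lattimore and Legg [7] analyze linear mixtures under a different update rule. The closest proof known to us is the one in [4]. Mattern's dissertation [5] continues that work; we have not been able to compare its proofs with ours.

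**Our Contribution.** We simplify the proof of the main theorem in three places.

1. For linear mixtures, [4] minimizes $-z^2\ln z$ over $[\varepsilon,1-\varepsilon]$. This takes a monotonicity analysis, the derivative of the quotient of the two endpoint values, and an auxiliary lemma to find its sign. We obtain the same sharp estimate by dividing Bernoulli's inequality by $z(1-z)\ge\varepsilon(1-\varepsilon)$.
2. We substitute the step sizes into the basic OGD inequality before solving it for the code length. The main theorem then needs neither the general theorem, nor its trade-off parameter, nor the length-dependent rescaling of constants used in [4].
3. One tangent inequality replaces the Hessian computations that [4] imports from [3]. It also bounds the cost of a letter for both mixtures at once.

The OGD calculation and the gradient estimate for geometric mixtures are already short, and we claim no new idea for them. Section 3 proves the OGD inequality and, for completeness, the general theorem. Section 4 proves the main theorem.

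## 2 Preliminaries

**Notation.** We write $\log$ for the base-two logarithm, applied componentwise to vectors. The Euclidean norm is $|\boldsymbol v|$, and the diameter of a set $\mathcal W$ is $|\mathcal W|$. The unit simplex $\mathcal S\subset\mathbb R^m$ has vertices $\boldsymbol e_1,\dots,\boldsymbol e_m$ and satisfies $|\mathcal S|^2=2$.

The alphabet $\mathcal X$ is finite and has at least two letters. A *probability matrix* $\boldsymbol P$ consists of $m\ge2$ strictly positive distributions $p_1,\dots,p_m$ on $\mathcal X$, and $\boldsymbol p(x):=(p_1(x),\dots,p_m(x))^{\mathsf T}$. The matrix is *over $\mathcal P_\varepsilon$* if all its entries are at least $\varepsilon$. Throughout, $\varepsilon=2^{-B}$ for a real number $B\ge1$.

**The Setting.** A mixture turns a weight vector $\boldsymbol w\in\mathcal W$ and a probability matrix $\boldsymbol P$ into a strictly positive distribution $\mathrm{MIX}(\,\cdot\,;\boldsymbol w,\boldsymbol P)$. The set $\mathcal W\subset\mathbb R^m$ is non-empty, compact and convex.

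**Definition 2.1.** The linear mixture (for $\boldsymbol w\in\mathcal S$) and the geometric mixture are

$$
\mathrm{LIN}(x;\boldsymbol w,\boldsymbol P):=\boldsymbol w^{\mathsf T}\boldsymbol p(x),
\qquad
\mathrm{GEO}(x;\boldsymbol w,\boldsymbol P):=\frac{\prod_i p_i(x)^{w_i}}{\sum_{y\in\mathcal X}\prod_i p_i(y)^{w_i}}.
$$

Both equal $p_i(x)$ at $\boldsymbol w=\boldsymbol e_i$.

Fix letters $x_1,\dots,x_n$ and probability matrices $\boldsymbol P_1,\dots,\boldsymbol P_n$. The cost of step $k$ is $f_k(\boldsymbol w):=-\log\mathrm{MIX}(x_k;\boldsymbol w,\boldsymbol P_k)$. Starting from any $\boldsymbol w_1\in\mathcal W$, OGD with step size $\alpha>0$ computes

$$
\boldsymbol w_{k+1}:=\operatorname{proj}\bigl(\boldsymbol w_k-\alpha\nabla f_k(\boldsymbol w_k)\bigr),
$$

where $\operatorname{proj}(\boldsymbol v)$ is the point of $\mathcal W$ nearest to $\boldsymbol v$. We use the standard fact that $|\operatorname{proj}(\boldsymbol v)-\boldsymbol u|\le|\boldsymbol v-\boldsymbol u|$ for all $\boldsymbol v\in\mathbb R^m$ and $\boldsymbol u\in\mathcal W$ [10].

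Fix also a partition of $\{1,\dots,n\}$ into $s$ non-empty blocks $I_1,\dots,I_s$ of consecutive steps. The code lengths of OGD and of the best blockwise constant weights are

$$
L:=\sum_{k=1}^n f_k(\boldsymbol w_k),
\qquad
L^*:=\sum_{j=1}^s\min_{\boldsymbol u\in\mathcal W}\sum_{k\in I_j}f_k(\boldsymbol u).
$$

For LIN and GEO with $\mathcal W=\mathcal S$, restricting each minimum to the vertices gives $L_{\mathrm{best}}\ge L^*$, the code length of the best single model on each block.

The partition is arbitrary and $L$ does not depend on it. Hence every bound below may be minimized over $s$ and the blocks, which is the form stated in [4].

## 3 Nice Mixtures and the Basic Inequality

**Nice mixtures.** We state the conditions of [4] for a single cost function.

**Definition 3.1.** Let $a>0$. A differentiable function $f$ is *$a$-nice* on $\mathcal W$ if for all $\boldsymbol u,\boldsymbol w\in\mathcal W$

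$$
f(\boldsymbol u)\ge f(\boldsymbol w)+\nabla f(\boldsymbol w)^{\mathsf T}(\boldsymbol u-\boldsymbol w), \tag{1}
$$

$$
|\nabla f(\boldsymbol w)|^2\le a f(\boldsymbol w). \tag{2}
$$

Condition (1) is convexity. Thus a mixture is nice with constant $a$ in the sense of [4] exactly when all its cost functions are $a$-nice. We only need this for the $n$ functions that occur.

**The Code Length of OGD.**

**Proposition 3.2.** *If $f_1,\dots,f_n$ are $a$-nice, then for every $\alpha>0$*

$$
L\le L^*+\frac{s|\mathcal W|^2}{2\alpha}+\frac{a\alpha}{2}\,L. \tag{3}
$$

*Proof.* Let $\boldsymbol u\in\mathcal W$ be optimal for a block, and let $k$ lie in that block. Expanding the square and applying (1) and (2) gives

$$
\begin{aligned}
|\boldsymbol w_{k+1}-\boldsymbol u|^2
&\le|\boldsymbol w_k-\boldsymbol u-\alpha\nabla f_k(\boldsymbol w_k)|^2\\
&\le|\boldsymbol w_k-\boldsymbol u|^2-2\alpha\bigl(f_k(\boldsymbol w_k)-f_k(\boldsymbol u)\bigr)+a\alpha^2f_k(\boldsymbol w_k).
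\end{aligned}
$$

Over the block the squared distances telescope. The first is at most $|\mathcal W|^2$ and the last is non-negative. Summing over all blocks yields $0\le s|\mathcal W|^2-2\alpha(L-L^*)+a\alpha^2L$, which is (3). ∎

This is the calculation of [1, 2, 4, 10]. Solving (3) for $L$ gives Mattern's general theorem, which Section 4 does not use.

**Theorem 3.3** ([4, Theorem 3.7]). *Let $f_1,\dots,f_n$ be $a$-nice.*

1. *If $b>1$ and $\alpha=2(1-b^{-1})/a$, then $L\le bL^*+\dfrac{ab^2|\mathcal W|^2}{4(b-1)}\,s$.*
2. *If $\alpha=\dfrac{2}{a(1+\sqrt n)}$ and $\min_{\boldsymbol u\in\mathcal W}\sum_{k=1}^nf_k(\boldsymbol u)\le cn$, then $L\le L^*+(as|\mathcal W|^2+c)\sqrt n$.*

*Proof.* Item 1 is (3) with $1-a\alpha/2=1/b$. For Item 2 take $b=1+n^{-1/2}\le2$, so that $b^2/(4(b-1))\le\sqrt n$. Using one weight vector on all blocks shows $L^*\le cn$, hence $bL^*\le L^*+c\sqrt n$. ∎

## 4 Bounds for the Two Mixtures

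**The Cost of One Letter.** Fix a letter $x$ and a probability matrix $\boldsymbol P$ over $\mathcal P_\varepsilon$.

**Lemma 4.1.** *The function $f(\boldsymbol w)=-\log\mathrm{GEO}(x;\boldsymbol w,\boldsymbol P)$ is $a$-nice on every $\mathcal W$ for $a=\dfrac{7mB^2}{10}$.*

**Lemma 4.2.** *The function $f(\boldsymbol w)=-\log\mathrm{LIN}(x;\boldsymbol w,\boldsymbol P)$ is $a$-nice on $\mathcal S$ for $a=\dfrac{17m4^B}{8B}$.*

*Proof of Lemma 4.1.* Put $\boldsymbol d(y):=\log\boldsymbol p(y)-\log\boldsymbol p(x)\in[-B,B]^m$ and $q(y):=\mathrm{GEO}(y;\boldsymbol w,\boldsymbol P)$. Then $q(y)$ is proportional to $2^{\boldsymbol w^{\mathsf T}\boldsymbol d(y)}$, and

$$
f(\boldsymbol w)=\log\sum_y2^{\boldsymbol w^{\mathsf T}\boldsymbol d(y)},
\qquad
\nabla f(\boldsymbol w)=\sum_yq(y)\,\boldsymbol d(y).
$$

As usual for a log-sum-exp function, Jensen's inequality gives (1):

$$
f(\boldsymbol u)-f(\boldsymbol w)=\log\sum_yq(y)\,2^{(\boldsymbol u-\boldsymbol w)^{\mathsf T}\boldsymbol d(y)}\ge(\boldsymbol u-\boldsymbol w)^{\mathsf T}\nabla f(\boldsymbol w).
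$$

Since $\boldsymbol d(x)=\boldsymbol 0$, each component of the gradient has absolute value at most $B(1-q(x))$. Now (2) follows from $(1-q(x))^2\le1-q(x)\le-\ln q(x)=f(\boldsymbol w)\ln2$ and $\ln2<7/10$. ∎

*Proof of Lemma 4.2.* Condition (1) holds because $-\log$ is convex. The alphabet has a second letter, so $z:=\boldsymbol w^{\mathsf T}\boldsymbol p(x)$ lies in $[\varepsilon,1-\varepsilon]$. Write $z=\varepsilon^\theta$, where $\theta=f(\boldsymbol w)/B\in(0,1]$. We have

$$
\frac{1-z}{z}\le\theta\,\frac{1-\varepsilon}{\varepsilon}
\qquad\text{and}\qquad
z(1-z)\ge\varepsilon(1-\varepsilon).
$$

The first is Bernoulli's inequality $t^\theta-1\le\theta(t-1)$ at $t=1/\varepsilon$. The second is $(z-\varepsilon)(1-\varepsilon-z)\ge0$. Dividing the first by the second gives $1/z^2\le\theta/\varepsilon^2$. Therefore

$$
|\nabla f(\boldsymbol w)|^2=(\log e)^2\,\frac{|\boldsymbol p(x)|^2}{z^2}\le(\log e)^2\,m\,\frac{4^B}{B}\,f(\boldsymbol w),
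$$

and $(\log e)^2=2.081\ldots<17/8$. ∎

**The Cost of a Sequence.** We now prove the main theorem.

**Theorem 4.3** (cf. [4, Theorem 4.6]). *Let $\boldsymbol P_1,\dots,\boldsymbol P_n$ be over $\mathcal P_\varepsilon$, let $\mathcal W=\mathcal S$ and let $\boldsymbol w_1\in\mathcal S$. Let the mixture be GEO or LIN, with $a$ as in Lemma 4.1 or Lemma 4.2, respectively. Then*

$$
\begin{aligned}
L&\le2L^*+2as &&\text{for }\alpha=1/a,\\
L&\le L^*+\tfrac32\,as\sqrt n &&\text{for }\alpha=1/(a\sqrt n).
\end{aligned}
$$

*Since $L^*\le L_{\mathrm{best}}$, all bounds in Table 1 hold.*

*Proof.* By the lemmas, (3) applies with $|\mathcal S|^2=2$. For $\alpha=1/a$ it reads $L\le L^*+as+L/2$, which is the first bound.

For $\alpha=1/(a\sqrt n)$ it reads $L\le L^*+as\sqrt n+L/(2\sqrt n)$. Each $f_k$ is convex and at most $B$ at the vertices of $\mathcal S$, so $L\le Bn$. For both mixtures $B\le a$, because $m\ge2$ and $1\le B\le2^B$. Hence $L/(2\sqrt n)\le as\sqrt n/2$, which gives the second bound. ∎

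**Table 1.** Upper bounds on $L$ for $\mathcal W=\mathcal S$.

| Row | Mixture | $\alpha$ | Bound proved here | Bound stated in [4] |
|---|---|---|---|---|
| 1 | LIN | $\dfrac{8B}{17m4^B}$ | $2L_{\mathrm{best}}+\dfrac{17ms4^B}{4B}$ | the same |
| 2 | LIN | $\dfrac{8B}{17m4^B\sqrt n}$ | $L_{\mathrm{best}}+\dfrac{51ms4^B}{16B}\sqrt n$ | $L_{\mathrm{best}}+\dfrac{35ms4^B}{4B}\sqrt n$ |
| 3 | GEO | $\dfrac{10}{7mB^2}$ | $2L_{\mathrm{best}}+\dfrac{7msB^2}{5}$ | the same |
| 4 | GEO | $\dfrac{10}{7mB^2\sqrt n}$ | $L_{\mathrm{best}}+\dfrac{21msB^2}{20}\sqrt n$ | $L_{\mathrm{best}}+\dfrac{19msB^2}{10}\sqrt n$ |

*Remark 4.4.* In [4], rows 2 and 4 are derived from Item 2 of Theorem 3.3 after multiplying $a$ by $\rho=2\sqrt n/(1+\sqrt n)$. For row 4 this yields the penalty $(\frac75\rho\,msB^2+B)\sqrt n$, which exceeds the stated one for $n\ge5$. Substituting directly into (3) avoids this loss and confirms the stated bound.

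## 5 Conclusion

The whole proof of the main theorem consists of Proposition 3.2, the two lemmas on a single letter, and two substitutions. The only derivatives it takes are the gradients that the algorithm itself computes. It covers every finite alphabet, every real $B\ge1$, every initial weight vector and every partition into blocks. As in [4], the estimate for geometric mixtures does not depend on the weight domain, so Theorem 3.3 also applies to PAQ7-style mixing of models from $\mathcal P_\varepsilon$ on any compact convex set of weights.
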